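\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress,sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\multiset}[1]{\left\{\!\left\{#1\right\}\!\right\}}
\newcommand{\wl}{\equiv_{3\text{-WL}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}

\title{A Short Proof of Backward Transfer for\\ Line-Graph Weisfeiler--Leman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Whitney's theorem, a connected graph other than \(K_3\) and \(K_{1,3}\) can
be recovered from its line graph. Yang proved a Weisfeiler--Leman (WL)
analogue: for such graphs, \(L(G)\wl L(H)\) implies \(G\wl H\). We give a
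short, self-contained proof of this theorem. One exchange argument shows that
the color of two adjacent edges determines the colors seen at their common
endpoint. It replaces seven lemmas of case analysis. We then place both roots
in a single matrix algebra, so that no algebra isomorphism has to be built and
no edge has to be oriented. We also derive the extension to disconnected graphs
and the strictness of the containment.
\end{abstract}

\section{Introduction}

The Weisfeiler--Leman (WL) tests are the usual measure of which graphs a graph
neural network can tell apart. Message passing is no stronger than \(1\)-WL
\citep{xu,morris}, and networks that multiply pair-indexed matrices reach
\(3\)-WL \citep{maron}. One can try to strengthen a fixed test by running it on
the line graph \(L(G)\). Whitney's theorem \citep{whitney} says that this
transformation almost never loses the isomorphism type. It leaves open whether
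a fixed test keeps the distinctions that it made on the root \(G\).

Yang and Huang \citep{yanghuang} studied this transformation on strongly
regular and Cai--F\"urer--Immerman graphs. Yang \citep{yang} showed that
\(1\)-WL can lose distinctions, whereas \(3\)-WL loses none on connected graphs
outside Whitney's exception. The latter statement is the \emph{backward-transfer
theorem}. It has since been applied to iterated line graphs \citep{yangdepth}.
Kunisky and Sawczuk \citep{ks} settled the forward question of which WL
dimension on the roots forces a given equivalence of the line graphs.

To our knowledge, the only earlier proof of backward transfer is that of
\citep[Appendix~A]{yang}, which takes fifteen lemmas for the connected case.
The basic difficulty is that pair colors need not reveal whether three pairwise
adjacent edges form a star or a triangle. For example, all adjacent pairs in
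\(L(K_n)\) have the same color. Root vertices therefore cannot simply be read
off as cliques of the line graph.

\paragraph{Contributions.}
We prove backward transfer (Theorem~\ref{thm:main}) from four short lemmas, one
of which is standard. The main new step is the proof of Lemma~\ref{lem:dart}.
It recovers the colors around a common endpoint directly, without first
recovering degrees, triangles, or vertex classes. The second simplification is
to use one algebra for both roots, generated with weighted incidence matrices.

Several ideas are kept from \citep{yang}: dart profiles, their comparison
through the closing edge of a triangle, the swap of twin vertices, products of
line matrices with incidence matrices, and induction on distance through the
end edges of a shortest path. No result of that paper is assumed. Our count at
vertices of degree three is a numerical form of the odd-triangle test of van
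Rooij and Wilf \citep{vrw}. The proof uses two outside results, both stated in
Section~\ref{sec:background}: the description of \(3\)-WL by pair refinement,
and Whitney's theorem, which is needed only when a root has at most four
vertices.

\section{Background and Conventions}
\label{sec:background}

Graphs are finite, simple, and undirected, and connected graphs are nonempty.
The vertices of \(L(G)\) are the edges of the \emph{root} \(G\). Two edges are
\emph{adjacent} if they have exactly one endpoint in common. Whitney's theorem
\citep{whitney} states that connected graphs with isomorphic line graphs are
isomorphic, unless they are \(K_3\) and \(K_{1,3}\).

\begin{definition}[Whitney-general graphs \citep{yang}]
The connected graphs other than \(K_3\) and \(K_{1,3}\) are called
\emph{Whitney-general}. A disjoint union of Whitney-general graphs, each with
at least one edge, is \emph{componentwise Whitney-general}.
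\end{definition}

\paragraph{WL convention.}
Let \(F,F'\) be graphs on disjoint vertex sets. A \emph{pair} is an element of
\(V(F)^2\cup V(F')^2\). Its \emph{atomic type} \(c_0(x,y)\) says whether
\(x,y\) are equal, adjacent, or neither. \emph{Pair refinement}, also called
\(2\)-FWL, computes
\[
 c_{t+1}(x,y)=\Bigl(c_t(x,y),\ \multiset{(c_t(x,z),c_t(z,y)):z}\Bigr),
\]
where \(z\) ranges over the graph containing \(x\) and \(y\). The oblivious
\(3\)-WL test fails to separate \(F\) and \(F'\), written \(F\wl F'\), if and
only if every \(c_t\) has the same multiset of values on \(V(F)^2\) as on
\(V(F')^2\) \citep{grohe,feng}. We use only this description. The test
ILG-\(3\)-WL of \citep{yang} is \(3\)-WL applied to line graphs.

We say that one quantity \emph{determines} another if equal values of the first
force equal values of the second, \emph{whether the two arguments lie in the
same graph or in different graphs}.

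\begin{definition}[Stable coloring]
A coloring \(\chi\) of the pairs is \emph{stable} if \(\chi(x,y)\) determines
the atomic type of \((x,y)\) and the multiset
\(\multiset{(\chi(x,z),\chi(z,y)):z}\).
\end{definition}

A stable color \(\chi(x,y)\) thus determines \(\chi(x,x)\), \(\chi(y,y)\), the
degrees of \(x\) and \(y\), and their number of common neighbors. The
\emph{final coloring} \(c\) is \(c_t\) for a round \(t\) after which the
partition of the pairs no longer changes. It is stable. By induction on rounds,
\(c(x,y)\) determines \(c(y,x)\), and automorphisms of either graph preserve
\(c\).

\section{Expressivity Analysis}

The statements in this section are those of \citep{yang}. Our contribution is
the proof of Theorem~\ref{thm:main}.

\subsection{Strictness}

We recall the example and argument of \citep{yang} for completeness.

\begin{proposition}[Shrikhande/rook separation]
\label{prop:strict}
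The Shrikhande graph and the \(4\times4\) rook graph are \(3\)-WL-equivalent,
but their line graphs are not.
\end{proposition}

\begin{proof}
Both graphs are strongly regular with parameters \((16,6,2,2)\), so the atomic
types already form a stable coloring and have equal multiplicities. Two
disjoint edges have four common neighbors in the line graph exactly when their
endpoints span a \(K_4\). The rook graph contains a \(K_4\). The Shrikhande
graph does not, as its vertex neighborhoods are six-cycles. Hence \(c_1\)
separates the line graphs.
\end{proof}

\subsection{Backward Transfer}

\begin{theorem}[Backward transfer]
\label{thm:main}
If \(G,H\) are Whitney-general and \(L(G)\wl L(H)\), then \(G\wl H\).
\end{theorem}

\begin{proof}[Proof idea]
Whitney's theorem handles roots with at most four vertices. For larger roots,
the complete proof in Appendix~\ref{app:proof} has three steps.
\begin{enumerate}
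\item \emph{Dart profiles (\S\ref{app:dart}).} If edges \(e,f\) meet at \(u\),
then \(c(e,f)\) determines the multiset of colors \(c(e,h)\) with \(u\in h\).
\item \emph{Root algebra (\S\ref{app:algebra}).} Incidence matrices weighted by
these multisets turn the line colors into an algebra \(\cW\) of matrices on the
vertices of both roots.
\item \emph{Root distance (\S\ref{app:cells}).} The algebra contains the
indicators of its joint level sets, as one sees by considering a closest pair
of vertices for which this fails.
\end{enumerate}
The level sets then form a stable coloring with a color common to \(G\) and
\(H\), which gives \(G\wl H\).
\end{proof}

\begin{theorem}[Disconnected roots]
\label{thm:components}
If \(G,H\) are componentwise Whitney-general and \(L(G)\wl L(H)\), then
\(G\wl H\).
\end{theorem}

\begin{proof}[Proof idea]
Equivalence can be tested one component at a time; see
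\S\ref{app:components}.
\end{proof}

\begin{corollary}[Strict containment]
On Whitney-general graphs, and on componentwise Whitney-general graphs,
ILG-\(3\)-WL is strictly more expressive than \(3\)-WL.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:components} with
Proposition~\ref{prop:strict}.
\end{proof}

\section{Discussion and Conclusion}

Table~\ref{tab:compare} compares the two proofs. Most of the saving is local.
In \citep{yang}, endpoint degrees, wedge types, star profiles, and dart
profiles are recovered in turn, and each stage has its own exceptional
configurations. Here only dart profiles are recovered. The exceptions
\(K_3\), \(K_{1,3}\), \(K_4\), the paw, and the diamond all disappear under the
single assumption that the roots have at least five vertices.

\begin{table}[ht]
\centering
\caption{Steps of \citep[Appendix~A]{yang} and what replaces them.}
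\label{tab:compare}
\small
\begin{tabular}{@{}p{0.52\textwidth}p{0.42\textwidth}@{}}
\toprule
Original proof & This proof\\
\midrule
Seven lemmas on degrees, wedges, stars, and darts
 & Lemma~\ref{lem:dart}\\
\addlinespace
An isomorphism of root algebras, shown to be well defined by traces and then
restricted to coherent closures
 & Not needed: one algebra covers both roots, and one common color suffices\\
\addlinespace
Oriented and unoriented edge classes, diagonal extraction, and a cancellation
identity
 & Lemma~\ref{lem:algebra}(b), for all edges at once\\
\addlinespace
Base cells, witness selection, and multiplicity correction
 & One minimal counterexample (Lemma~\ref{lem:cells})\\
\bottomrule
\end{tabular}
\end{table}

The argument concerns pair colors and does not address backward transfer for
\(k\)-WL with \(k\geq4\), which is posed in \citep{yang}.

\appendix
\numberwithin{equation}{section}

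\section{Proof of the Backward-Transfer Theorem}
\label{app:proof}

\subsection{Stable colorings and equivalence}

We start with a standard criterion.

\begin{lemma}[One common color suffices]
\label{lem:criterion}
If some color of a stable coloring occurs in both \(F\) and \(F'\), then
\(F\wl F'\).
\end{lemma}

\begin{proof}
By induction on \(t\), a stable coloring determines every \(c_t\). The color
\(c_{t+2}(x,y)\) determines \(\multiset{c_{t+1}(x,z):z}\), and
\(c_{t+1}(x,z)\) determines \(\multiset{c_t(w,z):w}\). So the stable color of
one pair determines the multiset of all values of \(c_t\) on its graph.
\end{proof}

\subsection{Dart profiles}
\label{app:dart}

In \S\S\ref{app:dart}--\ref{app:cells}, the roots \(G,H\) are connected and
each has at least five vertices, and \(c\) is the final coloring of
\(L(G),L(H)\). Write \([\rho]\) for the unit vector indexed by a color
\(\rho\). A \emph{dart} \((u,e)\) consists of an edge \(e\) of either root and
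an endpoint \(u\in e\). Its \emph{profile} is
\[
 p(u,e)=\sum_{h\ni u}[c(e,h)],
\]
where the sum includes \(h=e\). The other edges at \(u\) form the
\emph{\(u\)-wing} of \(e\).

\begin{lemma}[Dart-profile recovery]
\label{lem:dart}
For adjacent edges \(e=uv\) and \(f=uw\), the color \(c(e,f)\) determines
\(p(u,e)\) and \(p(v,e)\).
\end{lemma}

\begin{proof}
Two edges that form a root triangle with \(e\) are called \emph{partners}; they
lie in opposite wings of \(e\). For \(h\) in the \(x\)-wing, where
\(x\in\{u,v\}\), put \(m(e,h)=[c(e,h^*)]\) if \(h\) has a partner \(h^*\), and
\(m(e,h)=0\) otherwise. The edges that meet both \(e\) and \(h\) are the edges
at \(x\) and the partner of \(h\). Therefore
\begin{equation}
\label{eq:local}
 p(x,e)+m(e,h)=\sum_{g\text{ meets }e\text{ and }h}[c(e,g)],
 \qquad
 p(u,e)+p(v,e)=\sum_g|e\cap g|\,[c(e,g)].
\end{equation}
By stability, \(c(e,h)\) determines both right-hand sides.

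Let \(e'=u'v'\) and \(f'=u'w'\) satisfy \(c(e',f')=c(e,f)\). Put
\(\alpha=m(e,f)\) and \(\beta=m(e',f')\). Then \eqref{eq:local} gives
\begin{equation}
\label{eq:exchange}
 p(u',e')=p(u,e)-\beta+\alpha,
 \qquad
 p(v',e')=p(v,e)-\alpha+\beta.
\end{equation}
It remains to show that \(\alpha=\beta\). Suppose not. By symmetry we may
assume \(\alpha\neq0\), so \(g=vw\) is an edge. Stability gives an edge \(g'\)
with \(c(e',g')=c(e,g)\) and \(c(g',f')=c(g,f)\). It is adjacent to \(e'\) and
\(f'\), and it is not \(v'w'\) because \(\alpha\neq\beta\). Hence \(g'=u'z'\)
is a third edge at \(u'\).

\emph{Case 1: \(u'\) has degree three.}
For an edge \(h\), let \(k(h)\) be the number of edges among \(e,f,g\) that are
adjacent to \(h\), and consider
\[
 \sum_h k(h)\bigl(2-k(h)\bigr)=\sum_h k(h)-2\sum_h\binom{k(h)}2 .
\]
On the right, the first sum adds the three degrees in the line graph, and the
second adds the three pairwise numbers of common neighbors. Pair colors
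determine these numbers, so \(e',f',g'\) give the same value. For the triangle
\(e,f,g\), every \(k(h)\) is \(0\) or \(2\), and the value is zero. For the star
\(e',f',g'\), the three star edges have \(k(h)=2\), and every other edge has
\(k(h)=|h\cap\{v',w',z'\}|\). The value is then the number of edges leaving
\(\{u',v',w',z'\}\). This is positive in a connected graph with at least five
vertices, a contradiction.

\emph{Case 2: \(u'\) has degree at least four.}
Refer to \([c(e,h)]\) as the color of an edge \(h\) in a wing of \(e\), and
likewise for \(e'\). Call \(h\) \emph{shared} if an edge \(h'\) in the
corresponding wing of \(e'\) has the same color. In that case
\eqref{eq:local} and \eqref{eq:exchange} show that \(m(e,h)-m(e',h')\) equals
\(\alpha-\beta\) in the \(u\)-wing and \(\beta-\alpha\) in the \(v\)-wing. Each
value of \(m\) is zero or a unit vector, and \(\alpha\neq\beta\). Thus
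\begin{equation}
\label{eq:partner}
 m(e,h)=
 \begin{cases}
 \alpha&\text{for shared \(h\) in the \(u\)-wing},\\
 \beta&\text{for shared \(h\) in the \(v\)-wing}.
 \end{cases}
\end{equation}
The \(u'\)-wing has at least three edges. By \eqref{eq:exchange}, its color
multiset with one copy of \(\alpha\) removed is contained in that of the
\(u\)-wing. So the \(u\)-wing has two shared edges \(h_1,h_2\).

By \eqref{eq:partner}, their partners \(h_1^*,h_2^*\) are two edges of color
\(\alpha\) in the \(v\)-wing. That wing loses only one copy of \(\alpha\) in
\eqref{eq:exchange}, so all its edges are shared. Applying \eqref{eq:partner}
to \(h_1^*,h_2^*\) shows that \(h_1,h_2\) both have color \(\beta\); in
particular \(\beta\neq0\). The \(u\)-wing loses only one copy of \(\beta\) in
\eqref{eq:exchange}, so all its edges are shared too.

Now \eqref{eq:partner} gives a partner to every edge in either wing. Swapping
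\(u\) and \(v\) is therefore an automorphism of the root. It fixes \(e\) and
sends \(h_1\) to \(h_1^*\), so \(\beta=\alpha\), a contradiction.
\end{proof}

\subsection{One algebra for both roots}
\label{app:algebra}

Put \(V=V(G)\sqcup V(H)\) and \(E=E(G)\sqcup E(H)\). All matrices below are
real and block diagonal, with one block for each root. Conditions on entries
refer to positions inside these blocks. Let \(A\) be the adjacency matrix and
\(B\) the \(V\times E\) incidence matrix of \(G\sqcup H\). Let \(J_V\) and
\(J_E\) have all-ones blocks. Define three linear spaces:
\begin{itemize}
\item \(\cA\) consists of the \(E\times E\) matrices \(M\) for which \(c(e,f)\)
determines \(M_{ef}\);
\item \(\cB\) consists of the \(V\times E\) matrices \(X\), supported on darts,
for which \(p(u,e)\) determines \(X_{ue}\);
\item \(\cD\) consists of the diagonal \(V\times V\) matrices \(\Delta\) for
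which \(p(u,e)\) determines \(\Delta_{uu}\), as \((u,e)\) ranges over all
darts.
\end{itemize}
The space \(\cA\) contains \(I_E\) and \(J_E\) and is closed under transposes
and, by stability, under products. Also \(B\in\cB\). Set
\[
 \cW=\cD+\operatorname{span}\{XMY^\top:X,Y\in\cB,\ M\in\cA\}.
\]

\begin{lemma}[Root algebra]
\label{lem:algebra}
\leavevmode
\begin{enumerate}
\item[(a)] The space \(\cW\) is closed under products, contains \(I_V,A,J_V\),
and satisfies \(B^\top\cW B\subseteq\cA\).
\item[(b)] For each \(Z\in\cW\), the profile \(p(u,uv)\) determines \(Z_{uu}\)
and \(Z_{uv}\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first check that \(X^\top Y\in\cA\) for \(X,Y\in\cB\). We have
\[
 (X^\top Y)_{ef}=\sum_{u\in e\cap f}X_{ue}Y_{uf}.
\]
This is zero for disjoint edges. For adjacent edges it is determined by
\(c(e,f)\), by Lemma~\ref{lem:dart} applied to \((e,f)\) and \((f,e)\). For the
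diagonal, suppose \(c(e,e)=c(e',e')\) and choose \(f\) adjacent to \(e\).
Stability gives \(f'\) with \(c(e',f')=c(e,f)\). By Lemma~\ref{lem:dart}, the
two profiles of \(e\) are those of \(e'\), so the diagonal entries agree.

Closure under products and \(B^\top\cW B\subseteq\cA\) now follow from
\(\cB^\top\cB\subseteq\cA\), \(\cD\cB\subseteq\cB\), and
\(\cD\cD\subseteq\cD\). The coordinates of \(p(u,e)\) sum to the degree of
\(u\), so \(\cD\) contains \(I_V\), the degree matrix \(D\), and \(D^{-1}\).
Finally, \(A=BB^\top-D\) and \(J_V=D^{-1}BJ_EB^\top D^{-1}\).

(b) The claim holds on \(\cD\) by definition, so let \(Z=XMY^\top\). The profile
\(p(u,e)\) lists the colors \(c(e,h)\) with \(h\ni u\). Each of them determines
\(c(h,e)\) and, if \(h\neq e\), also \(p(u,h)\) by Lemma~\ref{lem:dart}. Hence
\begin{equation}
\label{eq:star}
 p(u,e)\quad\text{determines}\quad\multiset{(c(h,e),p(u,h)):h\ni u}.
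\end{equation}
For every \(N\in\cA\), it therefore determines
\((XN)_{ue}=\sum_{h\ni u}X_{uh}N_{he}\). With \(e=uv\) and \(N=MY^\top B\),
this entry is \((ZB)_{ue}=Z_{uu}+Z_{uv}\). With \(N=M\), we see that each term
of
\[
 Z_{uu}=\sum_{h\ni u}(XM)_{uh}Y_{uh}
\]
is determined by \(p(u,h)\). By \eqref{eq:star}, \(p(u,e)\) determines
\(Z_{uu}\), and hence also \(Z_{uv}\).
\end{proof}

\subsection{Induction on root distance}
\label{app:cells}

Partition \(V(G)^2\cup V(H)^2\) into \emph{cells}: two pairs lie in the same
cell if every \(Z\in\cW\) has the same entry at both. We identify a cell with
its \(0\)-\(1\) matrix. Since \(I_V,A\in\cW\), all pairs in a cell have the same
atomic type.

\begin{lemma}[Cell recovery]
\label{lem:cells}
Every cell belongs to \(\cW\).
\end{lemma}

\begin{proof}
Call a pair \emph{bad} if its cell is not in \(\cW\). For \(Z\in\cW\), let
\(Z^\circ\) agree with \(Z\) on bad pairs and vanish elsewhere. Then
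\(Z^\circ\in\cW\), because \(Z-Z^\circ\) is a linear combination of cells that
lie in \(\cW\). Suppose that a bad pair exists. Choose one, \((u,v)\), at the
least distance \(d\), and let \(S\) be its cell. We obtain a contradiction by
showing that \(S\in\cW\).

If \(d=0\), then \(S\) is diagonal, and \(S\in\cD\) by
Lemma~\ref{lem:algebra}(b).

If \(d=1\), put \(X_{x,xy}=S_{xy}\) for each dart \((x,xy)\). This defines
\(X\in\cB\) by Lemma~\ref{lem:algebra}(b). The matrix \(XB^\top\in\cW\) agrees
with \(S\) off the diagonal, and no diagonal pair is bad. So
\(S=(XB^\top)^\circ\in\cW\).

If \(d\geq2\), let \(e\) and \(f\) be the first and last edges of a shortest
path from \(u\) to \(v\). The three pairs in \(e\times f\) other than \((u,v)\)
are at distance less than \(d\), so they are not bad. Let \(R\in\cA\) be the
indicator of the color \(c(e,f)\). For \(Z\in\cW\) we have
\(B^\top Z^\circ B\in\cA\). Whenever \(R_{e'f'}=1\), it follows that
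\[
 \sum_{\substack{(x,y)\in e'\times f'\\ (x,y)\text{ bad}}}Z_{xy}
 =(B^\top Z^\circ B)_{e'f'}=(B^\top Z^\circ B)_{ef}=Z_{uv}.
\]
Taking \(Z=J_V\) shows that \(e'\times f'\) contains exactly one bad pair.
Letting \(Z\) vary shows that this pair lies in \(S\). Hence
\((BRB^\top)^\circ\) is supported on \(S\). This matrix is positive at
\((u,v)\), and it is constant on \(S\) because it lies in \(\cW\). It is thus a
nonzero multiple of \(S\), and \(S\in\cW\).
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that one root, say \(G\), has at most four vertices. Each of its
edges is disjoint from at most one other, so \(L(G)\) is a complete graph minus
a matching. Such a graph is identified by its degree multiset, which \(L(H)\)
shares. Thus \(L(G)\cong L(H)\), and \(G\cong H\) by Whitney's theorem.

Otherwise, color each pair of root vertices by its cell. For cells \(S,T\), the
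entry \((ST)_{xy}\) counts the vertices \(z\) with \((x,z)\in S\) and
\((z,y)\in T\). By Lemmas~\ref{lem:cells} and~\ref{lem:algebra}(a),
\(ST\in\cW\), so this count depends only on the cell of \((x,y)\). The coloring
is therefore stable.

Since \(L(G)\wl L(H)\), some adjacent edges \(e,f\) of \(G\) and \(e',f'\) of
\(H\) satisfy \(c(e,f)=c(e',f')\). Let \(u\) and \(u'\) be their common
endpoints. Then \(p(u,e)=p(u',e')\) by Lemma~\ref{lem:dart}, so \((u,u)\) and
\((u',u')\) lie in one cell by Lemma~\ref{lem:algebra}(b).
Lemma~\ref{lem:criterion} gives \(G\wl H\).
\end{proof}

The exclusion of \(K_3\) and \(K_{1,3}\) was used only in applying Whitney's
theorem. So for all connected \(G,H\) with \(L(G)\wl L(H)\), the proof gives
\(G\wl H\) or \(\{G,H\}=\{K_3,K_{1,3}\}\).

\subsection{Extension to disconnected roots}
\label{app:components}

The extension rests, as in \citep{yang}, on a known fact about components. We
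include a direct proof.

\begin{lemma}[Matching components]
\label{lem:components}
We have \(F\wl F'\) if and only if there is a bijection between the components
of \(F\) and those of \(F'\) under which corresponding components are
\(3\)-WL-equivalent.
\end{lemma}

\begin{proof}
We may assume that both graphs are nonempty. Let \(F\wl F'\), with final
coloring \(c\). By stability, \(c(x,y)\) determines the number of walks of each
length from \(x\) to \(y\), and so whether \(x,y\) lie in one component. The
restriction of \(c\) to any two components is therefore stable. If they share a
color, they have the same multiset of diagonal colors \(c(z,z)\), and they are
equivalent by Lemma~\ref{lem:criterion}. Group the components by this multiset.
Different groups use disjoint colors, and each color occurs equally often in
\(F\) and \(F'\). So each group has equally many components in \(F\) and
\(F'\), which gives the bijection.

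Conversely, suppose the bijection exists. Refine all components as separate
graphs until their joint partition stops changing, and call the result \(c\).
Keep \(c(x,y)\) for \(x,y\) in one component, and give every other pair the new
color \((c(x,x),c(y,y))\). We check stability at \((x,y)\). The entries coming
from vertices \(z\) in the component of \(x\) or of \(y\) are determined by the
color of \((x,y)\), since \(c\) is stable. The entry of any other \(z\) depends
only on \(c(x,x)\), \(c(z,z)\), and \(c(y,y)\). The multiset of these colors
\(c(z,z)\) is that of the whole graph, which is the same for \(F\) and \(F'\),
minus that of the one or two components containing \(x\) and \(y\). It is thus
determined as well. Corresponding components share a color, so
Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:components}]
In the absence of isolated vertices, \(C\mapsto L(C)\) is a bijection from the
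components of a root to those of its line graph. Lemma~\ref{lem:components}
therefore pairs the components \(C\) of \(G\) with the components \(C'\) of
\(H\) so that \(L(C)\wl L(C')\). Theorem~\ref{thm:main} gives \(C\wl C'\), and
a second use of Lemma~\ref{lem:components} gives \(G\wl H\).
\end{proof}

\section*{GenAI Usage Statement}

The proof and the text were produced by an AI system. Unlike the proof in
\citep{yang}, this proof has not been checked in a proof assistant.

\end{document}
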